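# Exact Minimax Exponents for Non-Gaussian Sparse Additive Models with Unbounded Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known rates for sparse non-Gaussian generalized additive models (GAMs) agree with the Gaussian rate. Their proofs keep the Fisher information of an observation within constant bounds, which fails once the number of components of order one diverges. We determine the local minimax exponent when the additive predictor varies on the scale log *n*. A single variational formula covers logistic, Poisson, negative binomial and gamma regression, with dependent covariates and nearly exponential dimension. For Poisson responses, logarithmically many components can make the optimal rate faster than parametric, or can make consistent estimation impossible. Past a phase transition, the rate is no longer determined by the average information, and the cost of variable selection depends on smoothness. A spike-and-slab group lasso posterior attains the exponent adaptively, after a screening step if log *p* grows polynomially in *n*.

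## 1 Introduction

### 1.1 Additive Models with Many Strong Components

Suppose that, given covariates $x_i\in[0,1]^p$, the responses $y_1,\dots,y_n$ are independent with densities $q_{f_0(x_i)}$, where

$$
q_\eta(y)=\exp\Big\{\frac{y\xi(\eta)-b(\xi(\eta))}{\tau}+c(y,\tau)\Big\},\qquad f_0(x_i)=\mu_0+\sum_{j\in S_0}f_{0j}(x_{ij}). \tag{1.1}
$$

Here $\xi=(g\circ b')^{-1}$ for a link $g$, the dispersion $\tau$ is known, and the $s_0=|S_0|$ components are centered and $\alpha$-smooth. For Gaussian responses, the minimax squared error is essentially

$$
s_0n^{-2\alpha/(2\alpha+1)}+s_0\log p/n \tag{1.2}
$$

[12, 17]. Bai [1] gave (1.2) as a contraction rate for the general family (1.1) under the spike-and-slab group lasso (SSGL) prior of [2]. Haris et al. [10] obtained the same rate for penalized estimators under compatibility and margin conditions.

The Gaussian theory bounds each component separately, whereas the proofs in [1] use a bound on $\|f_0\|_\infty$ that does not depend on $n$. Raskutti et al. [12] stressed that these assumptions differ. Indeed, $\sum_j\|f_{0j}\|_\infty\le2\|f_0\|_\infty$, so the second allows only boundedly many components of order one. The distinction matters at small sizes too. In the Poisson simulation of [1], the predictor has range about 7.7, while $\log n\approx4.6$.

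We therefore ask: **what is the optimal rate in a non-Gaussian GAM whose components are bounded but whose sum is not?**

We answer this question on the scale $\log n$, where the exponent of the rate first changes. Let $\mathbb Ee^{tf_0(X)}=n^{\Lambda(t)+o(1)}$ and $\log p=n^{\gamma+o(1)}$. For Poisson regression, under the conditions of Section 3, the optimal squared error is $n^{-r_*+o(1)}$ with

$$
r_*=\min\Big\{\min_{0\le t\le1}\frac{2\alpha\{1+\Lambda(t)\}}{1+2\alpha t},\ \min_{0\le t\le1}\frac{(2\alpha+1)\{1-\gamma+\Lambda(t)\}}{1+2\alpha t}\Big\}. \tag{1.3}
$$

Setting $t=1$ gives (1.2) with $n$ replaced by the expected total Fisher information. Setting $t=0$ in the first term gives the noiseless rate $n^{-2\alpha}$. The minimizer can lie strictly between these values. The rate is then set by a vanishing fraction of the observations.

DeVore et al. [7] connected the noisy and noiseless rates for homoscedastic Gaussian regression, where the answer is the sum of the two endpoint rates. Efromovich [8] studied how heteroscedasticity driven by auxiliary covariates, including in Poisson regression, affects the minimax constant. Lerasle and Roche [11] analyzed the parametric Poisson MLE at large signal strength and noted that rare observations drive its Hessian. Transitions of this kind in sums of random exponentials go back to Derrida's random energy model [6]. We know of no earlier determination of minimax rates for non-Gaussian additive models in our regime.

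Our upper bounds rest on two arguments. The usual prior mass calculation [9] weights the approximation error by the Fisher information, which is too costly here. We instead use additivity to interpolate $f_0$ at almost all highly informative observations (Lemma A.5). For very large $p$, we add a multiscale screening step that detects components concentrated on narrow intervals.

Section 2 describes the procedures and Section 3 states the theorems. Section 4 evaluates the exponent in examples, and Section 5 concludes. Proofs are in Appendix A.

### 1.2 Notation and Preliminaries

The constants $c,C>0$ may change between lines but do not depend on $n$. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$. For functions, $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. For $A\subset[0,1]$, $|A|$ is its length.

Let $\mathcal H(s,\alpha,L)$ consist of the functions $\mu+\sum_{j\in S}f_j$ with $\mu\in\mathbb R$, $|S|\le s$, $\int f_j=0$, and each $f_j$ of $\alpha$-Hölder norm at most $L$. The parameters $\alpha,L>0$ are fixed. The Fisher information at predictor value $\eta$ is

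$$
w(\eta)=b''(\xi(\eta))\,\xi'(\eta)^2/\tau .
$$

We also fix integers $\ell=\ell_n$ with $\log n\le\ell=n^{o(1)}$, which will bound the model size. For instance, $\ell=\lceil e^{\sqrt{\log n}}\rceil$ accommodates any polylogarithmic sparsity.

## 2 An Adaptive Sparse Bayesian GAM

### 2.1 The Prior

Fix an integer $J\ge\alpha$. For $m\in\{1,2,4,\dots\}$, let $B_1,\dots,B_d$, with $d=m+J-1$, be the B-splines of order $J$ on $m$ equal intervals. Put

$$
f=\mu+\sum_{j=1}^pf_j,\qquad f_j=\sum_{k=1}^d\beta_{jk}\Big(B_k-\int_0^1B_k\Big).
$$

Let $\Psi(\beta\mid\lambda)=\lambda^de^{-\lambda\|\beta\|_2}/\{2^d\pi^{(d-1)/2}\Gamma((d+1)/2)\}$. For a constant $c_0>2$, let $\Pi^0$ be the hierarchical prior

$$
\begin{gathered}
\pi(m)\propto e^{-m},\qquad \mu\sim\mathcal N(0,1),\qquad \kappa\sim\mathrm{Beta}(1,\mathsf b),\quad \mathsf b=(p\vee e^{\ell^2})^{c_0},\\
\nu_j\mid\kappa\sim\mathrm{Bernoulli}(\kappa),\qquad \beta_j\mid\nu,\kappa,m\sim\Psi(\cdot\mid\lambda_{\nu_j}),
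\end{gathered}
$$

independently over $j$, where $\lambda_0=(1-\kappa)/\kappa$ and $\lambda_1=1/n$. Our prior $\Pi$ is $\Pi^0$ conditioned on

$$
\mathcal E=\Big\{|\mu|+\sum_j(\nu_j+\|\beta_j\|_\infty)\le\ell\Big\}.
$$

The spike and slab are those of [1]. We have made the dimension random, put a floor on the beta hyperparameter, and imposed $\mathcal E$. We call $f^\flat=\mu+\sum_{j:\nu_j=1}f_j$ the *slab part* of $f$.

### 2.2 Screening in Ultra-High Dimensions

When $\log p$ is polynomial in $n$, we split the sample into three equal parts. This changes no exponent, so we let $n$ denote the size of each part.

**Step 1.** Draw once from the posterior given the first part. Let $\tilde f$ be the slab part of the draw and $\tilde S=\{j:\nu_j=1\}$.

**Step 2.** Using the second part, define for $j\notin\tilde S$

$$
\Sigma_j(A,v)=\frac1{16}\sum_{i:\,x_{ij}\in A}\frac{\sqrt{q_{\tilde f(x_i)+v}(y_i)}-\sqrt{q_{\tilde f(x_i)}(y_i)}}{\sqrt{q_{\tilde f(x_i)+v}(y_i)}+\sqrt{q_{\tilde f(x_i)}(y_i)}},
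$$

$$
Z_j=\max_{A,v}\frac{\Sigma_j(A,v)-\log p-5k(A)\log n}{|A|}.
$$

Here $A$ ranges over nonempty unions of the cells $[(i-1)/n,i/n]$, $k(A)$ counts its connected components, and $v\in\{\pm2^{-i}:0\le i\le n\}$. The summand is the robust test statistic of Baraud and Birgé [3]. Form $\hat S$ by adding to $\tilde S$ the $\ell$ indices with the largest $Z_j$, or all remaining indices if there are fewer.

**Step 3.** Let $\hat f$ be a posterior draw given the third part, using only the covariates in $\hat S$ and replacing $p$ by $|\hat S|$ in the prior.

Apart from the upper bounds $J$ and $\ell$, neither procedure uses any knowledge of $f_0$ or of the covariate distribution.

## 3 Asymptotic Theory

### 3.1 The Exponent and the Lower Bound

**Condition 1.** The functions $\log\xi'$ and $\log(b''\circ\xi)$ are Lipschitz on $\mathbb R$. For some $a_1\le a_2$, we have $w(\eta)\asymp\min(e^{a_1\eta},e^{a_2\eta})$ uniformly in $\eta$.

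This covers canonical and non-canonical links, including the following.

| Response and link | $(a_1,a_2)$ |
|---|---|
| Gaussian, identity; gamma, log | $(0,0)$ |
| Binomial, logit | $(-1,1)$ |
| Negative binomial, log | $(0,1)$ |
| Poisson, log | $(1,1)$ |
| Inverse Gaussian, log | $(-1,-1)$ |

**Condition 2.** The $x_i$ are independent copies of $X=(X_1,\dots,X_p)$. For each $j$, the conditional density of $X_j$ given the other coordinates lies in $[1/C_0,C_0]$ for a fixed $C_0$.

The joint density need not be bounded uniformly in $p$.

**Condition 3.** We have $f_0\in\mathcal H(s_0,\alpha,L)$ with $1\le s_0\le p$ and $s_0+|\mu_0|=o(\ell)$. The limit

$$
\Lambda(t)=\lim_{n\to\infty}\frac{\log\mathbb Ee^{tf_0(X)}}{\log n}
$$

exists, is finite and is differentiable on $\mathbb R$. Also, $p\to\infty$ and $\log p=n^{\gamma+o(1)}$ for some $\gamma\in[0,1)$.

If the covariates are independent and $s_0+|\mu_0|=O(\log n)$, such a $\Lambda$ always exists along subsequences. This is because the first two derivatives of the prelimit functions are uniformly bounded.

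Let $\Delta=\{(u,t):0\le u\le1,\ a_1u\le t\le a_2u\}$, and define

$$
\rho(\gamma)=\min_{(u,t)\in\Delta}\frac{1-\gamma+\Lambda(t)}{1+2\alpha u},\qquad r_*=\min\{2\alpha\rho(0),\ (2\alpha+1)\rho(\gamma)\}. \tag{3.1}
$$

Since the difficulty depends on $f_0$, we measure minimax risk over the neighborhood

$$
\mathcal U=\{f\in\mathcal H(s_0+1,\alpha,2L):\|f-f_0\|_\infty\le1\}.
$$

Every sequence in $\mathcal U$ has the same $\Lambda$, and hence the same $r_*$.

**Theorem 1.** *Assume Conditions 1–3. If $r_*\ge0$, then for every $\zeta>0$,*

$$
\inf_{\hat f}\sup_{f\in\mathcal U}\mathbb P_f\big(\|\hat f-f\|_2^2>n^{-r_*-\zeta}\big)\to1,
$$

*where the infimum is over all, possibly randomized, estimators. If $r_*<0$, the same holds with a positive constant in place of $n^{-r_*-\zeta}$.*

*Proof.* Appendix A.2.

### 3.2 Matching Upper Bounds

**Condition 4.** $r_*>0$ and $r_*>\min\{a_1\Lambda'(0),a_2\Lambda'(0)\}$.

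The second inequality excludes nearly noiseless problems, in which a typical response already reveals $f_0(x_i)$ to within the target error. It follows from the first whenever $w$ is bounded. For Poisson responses, it says that the median intensity is polynomially smaller than $n^{r_*}$.

**Theorem 2.** *Assume Conditions 1–4 with $\gamma=0$. Under the prior of Section 2.1, for every $\zeta>0$,*

$$
\sup_{f'\in\mathcal U}\mathbb E_{f'}\Pi\big(f:\|f-f'\|_2^2>n^{-r_*+\zeta}\mid\mathrm{data}\big)\to0 .
$$

*Proof.* Appendix A.3.

The case $\gamma=0$ includes every $p$ that is polynomial in $n$. The next result covers all $\gamma<1$.

**Theorem 3.** *Assume Conditions 1–4. The estimator of Section 2.2 satisfies, for every $\zeta>0$,*

$$
\sup_{f\in\mathcal U}\mathbb P_f\big(\|\hat f-f\|_2^2>n^{-r_*+\zeta}\big)\to0 .
$$

*Thus $r_*$ is the exact local minimax exponent.*

*Proof.* Appendix A.4.

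**Remark 1.** The quantity behind (3.1) is

$$
N(\epsilon)=n\,\mathbb E\min\{1,\epsilon^2w(f_0(X))\}. \tag{3.2}
$$

It measures the information about perturbations of height $\epsilon$, with no observation counting more than once. A bump of width $h$ and height $h^\alpha$ carries information of order $hN(h^\alpha)$. Estimating many such bumps requires $hN(h^\alpha)\approx1$ and costs $h^{2\alpha}$. Locating one bump among $p$ covariates requires $hN(h^\alpha)\approx\log p$ and costs $h^{2\alpha+1}$. These are the two terms of $r_*$.

## 4 Examples

If $\|f_0\|_\infty=o(\log n)$, then $\Lambda\equiv0$ and $r_*=\min\{2\alpha/(2\alpha+1),1-\gamma\}$, in agreement with (1.2).

For logistic, negative binomial and gamma responses, $a_1\le0\le a_2$. A positive minimum in (3.1) is then attained at $u=1$. The exponent is that of (1.2) at the effective sample size $n^{1+\min_{a_1\le t\le a_2}\Lambda(t)}$.

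For Poisson responses, (3.1) becomes (1.3). Take independent uniform covariates, $\mu_0=0$, and a smooth centered $\phi$ with $\|\phi\|_2=1$. With $s_0\sim\varsigma\log n$ components equal to $\phi$, we get $\Lambda(t)=\varsigma\log\int e^{t\phi}$. With $s_0\sim\log^2n$ components equal to $\sigma\phi/\sqrt{\log n}$, we get $\Lambda(t)=\sigma^2t^2/2$, which yields a closed form.

**Corollary 1.** *Consider Poisson regression under Conditions 2–3.*

*(a) If $\Lambda(t)=\sigma^2t^2/2$, then Condition 4 holds and*

$$
\rho(\gamma)=\begin{cases}\dfrac{1-\gamma+\sigma^2/2}{2\alpha+1},&\sigma^2\le\dfrac{2\alpha(1-\gamma)}{\alpha+1},\\[3mm]\dfrac{\sqrt{\sigma^4+8\alpha^2\sigma^2(1-\gamma)}-\sigma^2}{4\alpha^2},&\text{otherwise.}\end{cases}
$$

*(b) Shift the intercept so that the mean count is one, giving $\Lambda(t)=\sigma^2(t^2-t)/2$, and let $\gamma=0$. The minimax exponent is $2\alpha/(2\alpha+1)$ for $\sigma^2\le4\alpha/(2\alpha+1)$. It is strictly smaller but positive for $4\alpha/(2\alpha+1)<\sigma^2<8$. For $\sigma^2>8$, no estimator is uniformly consistent on $\mathcal U$.*

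*Proof.* The derivative of $\{1-\gamma+\Lambda(t)\}/(1+2\alpha t)$ has the sign of

$$
(1+2\alpha t)\Lambda'(t)-2\alpha\{1-\gamma+\Lambda(t)\},
$$

which is nondecreasing on $[0,1]$. In (a), this equals $\alpha\sigma^2t^2+\sigma^2t-2\alpha(1-\gamma)$. The minimizer is its positive root capped at one, and at an interior root the ratio equals $\sigma^2t/(2\alpha)$. In (b), evaluate the display at $t=1$ and use $\min\Lambda=-\sigma^2/8$. In both cases $\Lambda'(0)\le0$, so Theorems 1 and 3 apply. ∎

For $\alpha=1$ and $\gamma=0$, part (a) gives $r_*>1$ as soon as $\sigma^2>1$. Lipschitz components can then be estimated with squared error polynomially smaller than $1/n$.

The transition in (a) occurs strictly below $\sigma^2=2$, the random energy threshold at which $\sum_ie^{f_0(x_i)}$ ceases to track its mean (compare [6, 11]). The formula based on Fisher information therefore fails even while the total information remains stable.

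## 5 Conclusion

The agreement between Gaussian and non-Gaussian additive models can fail with only logarithmically many active components. Formula (3.1) gives the exponent that replaces (1.2), and procedures based on the SSGL prior attain it adaptively.

Our results identify rates up to factors $n^{o(1)}$ and require $s_0=n^{o(1)}$. We have not determined whether the unscreened posterior is optimal for $\gamma>0$. Nor do we treat computation, or upper bounds in the nearly noiseless regime excluded by Condition 4.

## References

[1] Bai, R. (2021). Spike-and-slab group lasso for consistent estimation and variable selection in non-Gaussian generalized additive models. arXiv:2007.07021.

[2] Bai, R., Moran, G. E., Antonelli, J. L., Chen, Y., and Boland, M. R. (2022). Spike-and-slab group lassos for grouped regression and sparse generalized additive models. *Journal of the American Statistical Association*, 117.

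[3] Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: General theory and applications. *The Annals of Statistics*, 46.

[4] de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

[5] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, second edition. Springer.

[6] Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24.

[7] DeVore, R., Nowak, R. D., Parhi, R., Petrova, G., and Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

[8] Efromovich, S. (2013). Nonparametric regression with the scale depending on auxiliary variable. *The Annals of Statistics*, 41.

[9] Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *The Annals of Statistics*, 35.

[10] Haris, A., Simon, N., and Shojaie, A. (2019). Generalized sparse additive models. arXiv:1903.04641.

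[11] Lerasle, M. and Roche, A. (2026). Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

[12] Raskutti, G., Wainwright, M. J., and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research*, 13.

[13] Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8.

[14] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

[15] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[16] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, 27.

[17] Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. *The Annals of Statistics*, 43.

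## A Proofs of Main Results

Throughout, $n$ is large, so $\|f_0\|_\infty\le\ell$. Put $\delta=e^{-\ell^2}$ and $w_i=w(f_0(x_i))$. "With high probability" means with probability tending to one.

Let $K(\eta,\eta')$ be the Kullback–Leibler divergence of $q_\eta$ from $q_{\eta'}$. Define

$$
R(\eta,\eta')=-\log\int\sqrt{q_\eta q_{\eta'}},\qquad h^2=1-e^{-R},\qquad H^2(f,f')=\mathbb Eh^2(f(X),f'(X)).
$$

Thus $h$ is the Hellinger distance.

Let $W_\epsilon(x)=\min\{1,\epsilon^2w(f_0(x))\}$. Let $Q_\epsilon$ be the law of $X$ reweighted by $W_\epsilon$, so that

$$
n\mathbb E[W_\epsilon F]=N(\epsilon)\int F\,dQ_\epsilon .
$$

The function $N(\epsilon)$ is nondecreasing and $N(\epsilon)/\epsilon^2$ is nonincreasing. We write $\|\cdot\|_Q$ for the $L^2(Q)$ norm.

Every sequence in $\mathcal U$ satisfies the same conditions as $f_0$, with $2L$ in place of $L$. It therefore suffices to prove Theorems 2 and 3 at $f_0$.

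### A.1 Preliminary Lemmas

**Lemma A.1** (divergences). *For all $\eta,\eta',v\in\mathbb R$:*

*(a) $w(\eta+v)\le e^{C|v|}w(\eta)$ and $h^2(\eta+v,\eta'+v)\le e^{C|v|}h^2(\eta,\eta')$.*

*(b) $R(\eta,\eta+v)\ge cw(\eta)(v^2\wedge1)$. If $|v|\le1$, then $h^2(\eta,\eta+v)\le K(\eta,\eta+v)\le Cw(\eta)v^2$.*

*(c) The $q_\eta$-expectation of a nondecreasing function of $y$ is nondecreasing in $\eta$.*

*Proof.* Taylor's formula for $b$ gives

$$
\begin{aligned}
K(\eta,\eta')&=\frac1\tau\int|\xi(\eta')-\xi(z)|\,b''(\xi(z))\xi'(z)\,dz,\\
R(\eta,\eta')&=\frac1{2\tau}\int\min\{|\xi(z)-\xi(\eta)|,|\xi(\eta')-\xi(z)|\}\,b''(\xi(z))\xi'(z)\,dz,
\end{aligned}
$$

where both integrals run over the interval between $\eta$ and $\eta'$. By Condition 1, a common shift by $v$ changes each factor by at most $e^{C|v|}$. Together with $1-e^{-MR}\le M(1-e^{-R})$ for $M\ge1$, this proves (a).

On an interval of length at most one, $\xi'$ and $b''\circ\xi$ vary by bounded factors. Also, $R(\eta,\eta+v)$ increases as $v$ moves away from zero. This proves (b). Part (c) is the monotone likelihood ratio property. ∎

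In particular, perturbations of size $\ell\delta$ are negligible:

$$
nw(\eta)v^2=o(1)\quad\text{uniformly over }|\eta|\le C\ell,\ |v|\le C\ell\delta. \tag{A.1}
$$

**Lemma A.2** (reweighted design). *Each $Q=Q_\epsilon$ satisfies the density bounds of Condition 2, with a constant independent of $\epsilon$. Consequently,*

$$
\prod_{j\in I}c|A_j|\le Q(X_j\in A_j\text{ for all }j\in I)\le\prod_{j\in I}C|A_j|.
$$

*If $F=\mu_F+\sum_jF_j$ has $k\ge1$ centered components, then $\max_j\|F_j\|_2\le C\|F\|_Q$ and $|\mu_F|\le Ck\|F\|_Q$.*

*Proof.* Changing one coordinate changes $f_0$ by at most $2L$, and hence changes $W_\epsilon$ by a bounded factor. This gives the conditional density bounds. The product bounds follow by iteration.

Conditioning on all coordinates except $j$ gives $\|F\|_Q^2\ge c\inf_{v\in\mathbb R}\|F_j+v\|_2^2=c\|F_j\|_2^2$. Finally, $|\mu_F|\le\|F\|_Q+\sum_j\|F_j\|_Q$. ∎

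**Lemma A.3** (information exponent). *Let $G(z)=1+\min_{(u,t)\in\Delta}\{\Lambda(t)-2zu\}$.*

*(a) For each fixed $z$, $N(n^{-z})=n^{G(z)+o(1)}$.*

*(b) $G$ is nonincreasing and 2-Lipschitz. The map $\rho\mapsto G(\alpha\rho)-\rho$ is strictly decreasing, and equals $\gamma$ at $\rho(\gamma)$ and $0$ at $\rho(0)$.*

*(c) If $G(z)<1$ and $z'<z$, then $G(z')>G(z)$.*

*(d) Under Condition 4, $\rho(0)\vee\gamma\le G(r_*/2)<1$.*

*Proof.* By the Gärtner–Ellis theorem [5, Theorem 2.3.6], $f_0(X)/\log n$ satisfies a large deviation principle with speed $\log n$ and good rate function $\Lambda^*$, the convex conjugate of $\Lambda$. Condition 1 gives

$$
W_{n^{-z}}(x)\asymp n^{\min_\Delta(ty-2zu)},\qquad y=f_0(x)/\log n .
$$

The exponent is continuous and nonpositive. Varadhan's lemma [5, Theorem 4.3.1] therefore yields

$$
\frac{\log\mathbb EW_{n^{-z}}}{\log n}\to\sup_y\min_\Delta\{ty-2zu-\Lambda^*(y)\}=\min_\Delta\{\Lambda(t)-2zu\}.
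$$

The interchange is valid by [13], since $\Delta$ is compact and convex and the expression is affine in $(u,t)$ and concave and upper semicontinuous in $y$. This proves (a).

Part (b) follows from $0\le u\le1$ and the identity

$$
G(\alpha\rho)-\rho-\gamma=\min_\Delta\{1-\gamma+\Lambda(t)-\rho(1+2\alpha u)\}.
$$

For (c), note that $\Lambda(t)\ge t\Lambda'(0)\ge-Cu$ on $\Delta$, so $G(z)=1$ for all sufficiently negative $z$. The claim follows from concavity of $G$.

For (d), choose $a\in\{a_1,a_2\}$ with $a\Lambda'(0)<r_*$. Taking $t=au$ with small $u>0$ shows that $G(r_*/2)<1$. By (b),

$$
G(r_*/2)\ge G(\alpha\rho(0))=\rho(0),\qquad G(r_*/2)\ge G\big((\alpha+\tfrac12)\rho(\gamma)\big)\ge G(\alpha\rho(\gamma))-\rho(\gamma)=\gamma.\qquad∎
$$

**Lemma A.4** (level sets). *Let $\varphi$ have $\alpha$-Hölder norm at most $2L$, let $0<\epsilon\le1$, and suppose $E=\{|\varphi|\ge2\epsilon\}$ is nonempty. There is a nonempty union $A$ of intervals with disjoint interiors, each of length at least $c\epsilon^{1/\alpha}$, such that $|A|\ge c|E|$ and either $\varphi\ge\epsilon$ on $A$ or $\varphi\le-\epsilon$ on $A$. In particular, $\|\varphi\|_\infty\le C\|\varphi\|_2^{2\alpha/(2\alpha+1)}$.*

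*Proof.* Partition $[0,1]$ into $\lceil C\epsilon^{-1/\alpha}\rceil$ equal cells, so that on each cell $\varphi$ is within $\epsilon/8$ of a polynomial of degree less than $J$. On a cell meeting $E$, that polynomial has supremum norm at least $15\epsilon/8$.

By Markov's inequality for derivatives of polynomials, it keeps its sign and at least two thirds of this norm on a subinterval occupying a fixed fraction of the cell. There $|\varphi|\ge\epsilon$. Retain the subintervals with the more frequent sign. For the last claim, take $\epsilon=1\wedge(\|\varphi\|_\infty/2)$. ∎

### A.2 Proof of Theorem 1

Consider finitely many alternatives $f_0+\phi_\omega$ with $\|\phi_\omega\|_\infty\le1$, and let $\omega$ be uniformly distributed. Following [16], we bound the mutual information using a mixture as reference law. With $\mathcal G=\delta\mathbb Z\cap[-1,1]$, set

$$
\bar q_x=\Big(1-\frac1n\Big)q_{f_0(x)}+\frac1{n|\mathcal G|}\sum_{v\in\mathcal G}q_{f_0(x)+v}.
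$$

Keeping only the first term, the divergence of $q_{f_0(x)+\phi_\omega(x)}$ from $\bar q_x$ is at most $2/n+Cw(f_0(x))\phi_\omega(x)^2$. Keeping only the nearest grid point, it is at most $C\ell^2$ by (A.1). Hence

$$
I(\omega;\mathrm{data})\le2+C\ell^2\max_\omega n\,\mathbb E\min\{1,w(f_0(X))\phi_\omega(X)^2\}. \tag{A.2}
$$

Let $\phi\ne0$ be smooth, supported in $(0,1)$, and of integral zero. Scale it so that all the alternatives below lie in $\mathcal U$. Put $m=\lceil n^\rho\rceil$ for some $\rho\ge0$.

*Selection term.* Let $\rho>\rho(\gamma)$, and take $\phi_j(X)=m^{-\alpha}\phi(mX_j)$ for $j\le p$. Pairwise squared distances are at least $cm^{-2\alpha-1}$. By Lemmas A.2 and A.3, the bound (A.2) is at most

$$
2+C\ell^2N(m^{-\alpha})/m=2+n^{G(\alpha\rho)-\rho+o(1)}=o(\log p).
$$

Fano's inequality shows that the squared error exceeds $cm^{-2\alpha-1}$ with worst-case probability tending to one. If $r_*<0$, then $\rho(\gamma)<0$, and the choice $\rho=0$ proves the last assertion of the theorem.

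*Estimation term.* Let $r_*\ge0$ and $\rho>\rho(0)$. Take

$$
\phi_\omega(X)=m^{-\alpha}\sum_{k=1}^m\omega_k\phi(mX_1-k+1).
$$

The Varshamov–Gilbert lemma [15, Lemma 2.9] supplies at least $2^{m/8}$ binary vectors $\omega$ at Hamming distance at least $m/8$. Squared distances are then at least $cm^{-2\alpha}$. The bound (A.2) is at most $2+n^{G(\alpha\rho)+o(1)}=o(m)$, so Fano's inequality applies again.

Taking $\rho$ sufficiently close to $\rho(\gamma)$ and to $\rho(0)$ in the two constructions completes the proof. ∎

### A.3 Proof of Theorem 2

We allow small components to be omitted from the model, since Step 3 will need this. Throughout this subsection, assume

$$
\begin{gathered}
0<z\le\alpha\rho(0),\qquad G(z)<1,\qquad \epsilon=n^{-z},\\
T\subset\{1,\dots,p\},\qquad |T|\ge s_0,\qquad \|f_{0j}\|_2\le\epsilon\ \text{ for }j\notin T.
\end{gathered}\tag{A.3}
$$

The prior uses only the covariates in $T$, with $p$ replaced by $|T|$. Choose $S$ with $S_0\cap T\subset S\subset T$ and $|S|=s_0$.

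Write $N=N(\epsilon)$, and let $m_0$ be the least power of two that is at least $\ell(N+\epsilon^{-1/\alpha}+s_0)$. Since $G(z)\ge\rho(0)\ge z/\alpha$, we have $m_0=n^{G(z)+o(1)}$.

Each $f_{0j}$ is within $Cm_0^{-\alpha}$, in supremum norm, of a spline on $m_0$ intervals with bounded B-spline coefficients [4]. Let $\bar f$ be $\mu_0$ plus the sum of these splines over $j\in S$, and put $\chi=f_0-\bar f$. Lemmas A.2 and A.4 give

$$
\|\chi\|_\infty\le Cs_0\epsilon^{2\alpha/(2\alpha+1)},\qquad \|\chi\|_2+\sup_{\epsilon'>0}\|\chi\|_{Q_{\epsilon'}}\le Cs_0\epsilon. \tag{A.4}
$$

**Lemma A.5** (interpolation). *There is a design-dependent additive spline $f^\dagger$ in the covariates $S$, on $m_0$ intervals, such that $\|f^\dagger-f_0\|_\infty=o(1)$ and*

$$
\mathbb E\sum_iw_i(f^\dagger-f_0)^2(x_i)\le Cs_0^3N.
$$

*Its parameters in the representation of Section 2.1 satisfy $\|\beta_j^\dagger\|_\infty\le C$ and $|\mu^\dagger-\mu_0|=o(1)$.*

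*Proof.* Call observation $i$ *heavy* if $\epsilon^2w_i\ge1$, and *light* otherwise. Call a heavy observation $i$ *isolated* if, for some $j\in S$, no other heavy $i'$ has $|x_{ij}-x_{i'j}|\le J/m_0$.

For each isolated $i$, take the first such $j$. In the $j$th component of $\bar f$, add $\chi(x_i)$ to the coefficient of every $B_k$ with $B_k(x_{ij})>0$. Call the resulting function $f^\dagger$.

The B-splines are nonnegative, sum to one, and have supports of length at most $J/m_0$. Each correction therefore removes the error at its own observation and vanishes at every other heavy observation. No coefficient is altered twice, so $\|f^\dagger-f_0\|_\infty\le(s_0+1)\|\chi\|_\infty=o(1)$. The parameter bounds follow, since $\mu^\dagger=\int f^\dagger$.

*Heavy observations.* Condition on a heavy $x_i$. If it is not isolated, each $j\in S$ has a heavy witness $i'(j)\ne i$. Grouping coordinates by their witness gives a partition $\mathcal P$ of $S$. By Lemma A.2, a given observation is heavy and witnesses a block $I$ with probability at most $(N/n)(C/m_0)^{|I|}$. Distinct witnesses are independent, so

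$$
\mathbb P(i\text{ is not isolated}\mid x_i)\le\Big(\frac C{m_0}\Big)^{s_0}\sum_{\mathcal P}N^{|\mathcal P|}\le\Big(\frac{C(N+s_0)}{m_0}\Big)^{s_0}\le\Big(\frac C\ell\Big)^{s_0}.
$$

The middle inequality follows by inserting the coordinates into a partition one at a time.

Since $N<n$, some $x$ has $\epsilon^2w(f_0(x))<1$. The oscillation of $f_0$ is at most $2Ls_0$, so $\epsilon^2w_i\le e^{Cs_0}$ for every $i$. The expected contribution of the heavy observations is therefore at most

$$
\epsilon^{-2}e^{Cs_0}(C/\ell)^{s_0}N\|\chi\|_{Q_\epsilon}^2\le Cs_0^2N.
$$

*Light observations.* For light $i$, we have $w_i=\epsilon^{-2}W_\epsilon(x_i)$. By Cauchy–Schwarz,

$$
(f^\dagger-f_0)^2(x_i)\le(s_0+1)\Big\{\chi(x_i)^2+\sum_{j\in S}\sum_{i'\ne i}W_\epsilon(x_{i'})\chi(x_{i'})^2\,\mathbf 1\big(|x_{ij}-x_{i'j}|\le J/m_0\big)\Big\}.
$$

Multiply by $\epsilon^{-2}W_\epsilon(x_i)$ and integrate over $x_i$ first. By Lemma A.2 and (A.4), the expected total is at most

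$$
(s_0+1)\epsilon^{-2}N\|\chi\|_{Q_\epsilon}^2(1+Cs_0N/m_0)\le Cs_0^3N.\qquad∎
$$

**Proposition A.6.** *Assume (A.3), put $D=\ell^{11}(m_0+\log|T|)$, and let $f$ be a posterior draw. The following hold with high probability under the joint law of the data and the draw.*

*(a) $m\le D$, $\ \|f-f^\flat\|_\infty\le2\delta$, $\ \sum_iw_i(f^\flat-f_0)^2(x_i)\le D$, and $nH^2(f_0,f^\flat)\le D$.*

*(b) If $\log|T|\le n^{o(1)}$, then $\|f-f_0\|_2\le C\ell n^{-z'}$ for each fixed $z'\in(0,z)$.*

*Proof.* Put $D_0=\ell^4(m_0+\log|T|)$. Then $D=\ell^7D_0\le n$. Since $c_0>2$, we also have $n^3|T|/\mathsf b\le\delta$. Recall that $\lambda\|\beta\|_2\sim\mathrm{Gamma}(d,1)$ under $\Psi(\cdot\mid\lambda)$. The factor $\Pi^0(\mathcal E)$ cancels from the posterior, so we work with $\Pi^0$ restricted to $\mathcal E$.

**Part I: Evidence lower bound.** Let $\mathcal B$ be the event on which

- $m=m_0$, $\ \kappa\in[1/\mathsf b,2/\mathsf b]$, and $\nu$ is the indicator of $S$;
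- $|\mu-\mu^\dagger|\le\delta$, and $\|\beta_j-\beta_j^\dagger\|_\infty\le\delta$ for $j\in S$;
- $\sum_{j\in T\setminus S}\|\beta_j\|_2\le\delta$.

Then $\mathcal B\subset\mathcal E$, because $s_0+|\mu_0|=o(\ell)$.

The first requirement has probability at least $ce^{-m_0}\mathsf b^{-s_0}$. The slab density is at least $(Cnd)^{-d}$ on each specified cube, so the second has conditional probability at least $e^{-C\ell^3m_0}$. The third has conditional probability at least $1/2$ by Markov's inequality, since the sum has mean at most $4|T|d/\mathsf b$. Thus $\Pi^0(\mathcal B)\ge e^{-CD_0/\ell}$.

Let $Y$ be the average of $\sum_i\log\{q_{f_0(x_i)}(y_i)/q_{f(x_i)}(y_i)\}$ under $\Pi^0(\cdot\mid\mathcal B)$. The negative part of a log-likelihood ratio has expectation at most one. Lemmas A.1 and A.5, with (A.1), therefore give $\mathbb EY_+\le Cs_0^3N+2=o(D_0)$. By Jensen's and Markov's inequalities, with high probability

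$$
\int_{\mathcal E}\prod_i\frac{q_{f(x_i)}(y_i)}{q_{f_0(x_i)}(y_i)}\,d\Pi^0\ge\Pi^0(\mathcal B)e^{-Y}\ge e^{-D_0}. \tag{A.5}
$$

**Part II: Sieve and net.** Define

$$
\mathcal S=\mathcal E\cap\Big\{m\le2D_0,\ \sum_{j:\nu_j=0}\|\beta_j\|_2\le\delta\Big\}.
$$

The events $m>2D_0$ and $\kappa>2D_0/\mathsf b$ have $\Pi^0$-probability at most $Ce^{-2D_0}$. Outside them, $\lambda_0\sum_{\nu_j=0}\|\beta_j\|_2$ is conditionally gamma distributed with shape at most $3|T|D_0$. It exceeds $10|T|D_0$ with probability at most $2^{3|T|D_0}e^{-5|T|D_0}\le e^{-2D_0}$. Otherwise, the sum of the spike norms is at most $40|T|D_0^2/\mathsf b\le\delta$. Hence $\Pi^0(\mathcal E\setminus\mathcal S)\le Ce^{-2D_0}$.

For $f\in\mathcal S$, round the parameters of $f^\flat$ toward zero to multiples of $\delta$. The result $f'$ satisfies $\|f'-f\|_\infty\le5\ell\delta$. Set

$$
f^\circ=f_0+\operatorname{sign}(f'-f_0)\,(|f'-f_0|-5\ell\delta)_+ .
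$$

Then $f^\circ$ lies pointwise between $f_0$ and $f$, and $\|f^\circ-f\|_\infty\le10\ell\delta$. The logarithm of the number of possible functions $f^\circ$ is at most

$$
\log(2D_0)+\ell\log(|T|+1)+(3\ell D_0+1)\log(3\ell/\delta)\le C\ell^3D_0 .
$$

**Part III: Tests.** Condition on the design, and let $R_n(f^\circ)=\sum_iR(f_0(x_i),f^\circ(x_i))$. For each $f^\circ$ with $R_n(f^\circ)>\ell^4D_0$, reject when the likelihood ratio $\mathcal L$ of $f^\circ$ to $f_0$ is at least one.

The type I error is at most $\mathbb E_{f_0}\mathcal L^{1/2}=e^{-R_n(f^\circ)}$. For every $f$ associated with $f^\circ$, applying Lemma A.1(c) to each factor bounds the type II error by

$$
\mathbb E_f\mathcal L^{-1/2}\le\mathbb E_{f^\circ}\mathcal L^{-1/2}=e^{-R_n(f^\circ)}.
$$

Combine these tests with (A.5) and Fubini's theorem. The expected posterior mass outside $\mathcal S\cap\{R_n(f^\circ)\le\ell^4D_0\}$ is at most

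$$
o(1)+e^{C\ell^3D_0-\ell^4D_0}+e^{D_0}\big(Ce^{-2D_0}+e^{-\ell^4D_0}\big)\to0 .
$$

On the remaining set, $\|f^\circ-f_0\|_\infty\le3\ell$. Lemma A.1(b) then gives $\sum_iw_i(f^\circ-f_0)^2(x_i)\le C\ell^6D_0$.

The net does not depend on the design, and $\mathbb Ee^{-R_n(f^\circ)}\le e^{-nH^2(f_0,f^\circ)}$. By Markov's inequality and a union bound, with high probability

$$
nH^2(f_0,f^\circ)\le R_n(f^\circ)+\ell^4D_0\quad\text{for all }f^\circ .
$$

Replacing $f^\circ$ by $f^\flat$ using (A.1) proves (a).

**Part IV: Conversion to $L^2$.** Put $\epsilon'=n^{-z'}$, $N'=N(\epsilon')$ and $Q=Q_{\epsilon'}$. Let $M$ be the least power of two that is at least $D$. Since $D=n^{G(z)+o(1)}$, Lemma A.3(c) gives $N'/M\ge n^c$.

For a set of at most $2\ell$ covariates in $T$, let $V$ be the space of additive splines in those covariates on $M$ intervals. A piecewise polynomial component satisfies $\|F_j\|_\infty^2\le CM\|F_j\|_2^2$. By Lemma A.2,

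$$
\|F\|_\infty^2\le C\ell^2M\|F\|_Q^2\quad\text{for all }F\in V .
$$

We use the matrix Chernoff bound [14, Theorem 1.1]: if independent positive semidefinite $k\times k$ matrices have norm at most $B$ and their sum has mean $N'I$, then the least eigenvalue of the sum is below $N'/2$ with probability at most $ke^{-N'/(8B)}$.

Apply it to $W_{\epsilon'}(x_i)\Phi(x_i)\Phi(x_i)^\top$, where $\Phi$ is a $Q$-orthonormal basis of $V$ and $B=C\ell^2M$. There are at most $\exp(n^{o(1)})$ spaces $V$. Hence, with high probability,

$$
\sum_iW_{\epsilon'}(x_i)F(x_i)^2\ge\tfrac12N'\|F\|_Q^2\quad\text{for all }V\text{ and all }F\in V .
$$

By (A.4) and Markov's inequality, also $\sum_iW_{\epsilon'}(x_i)\chi(x_i)^2\le N'\epsilon'^2$ with high probability.

The dyadic spline spaces are nested, so $F=f^\flat-\bar f$ belongs to one of the spaces $V$. Using $W_{\epsilon'}(x_i)\le\epsilon'^2w_i$ and part (a),

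$$
\tfrac12N'\|F\|_Q^2\le2\epsilon'^2D+2N'\epsilon'^2\le4N'\epsilon'^2 .
$$

Lemma A.2 now gives $\|F\|_2\le C\ell\epsilon'$. Finally, $\|f-f_0\|_2\le2\delta+\|F\|_2+\|\chi\|_2\le C\ell\epsilon'$. ∎

*Proof of Theorem 2.* Here $r_*=2\alpha\rho(0)$. By Lemma A.3(d), (A.3) holds with $z=r_*/2$ and $T=\{1,\dots,p\}$. Apply Proposition A.6(b) with $z'$ sufficiently close to $z$. ∎

### A.4 Proof of Theorem 3

The next lemma is an exponential form of the inequalities in [3]. We include its short proof.

**Lemma A.7** (robust comparison). *For densities $q,q',q''$, let $\psi=(\sqrt{q'}-\sqrt q)/(\sqrt{q'}+\sqrt q)$. Then*

$$
\int e^{\psi/16}q''\le1+h^2(q'',q)-h^2(q,q')/64 .
$$

*Proof.* Put $\bar u=(\sqrt q+\sqrt{q'})/2$ and $\tilde u=\sqrt{q''}-\bar u$. Direct calculation gives

$$
\int\psi\bar u^2=0,\qquad 2\int\psi\bar u\tilde u=h^2(q'',q)-h^2(q'',q'),
$$

$$
\int\tilde u^2=h^2(q'',q)+h^2(q'',q')-\tfrac12h^2(q,q').
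$$

Since $|\psi|\le1$, it follows that $\int\psi q''\le2h^2(q'',q)-h^2(q,q')/2$. From $q''\le2q+2(\sqrt{q''}-\sqrt q)^2$, we also get $\int\psi^2q''\le4h^2(q,q')+4h^2(q'',q)$. Now use $e^x\le1+x+x^2$ for $|x|\le1$. ∎

*Proof of Theorem 3.* Apply Proposition A.6(a) to Step 1, with all covariates and with $\alpha\rho(0)$ in the role of $z$. With high probability,

$$
nH^2(f_0,\tilde f)\le D=n^{(\rho(0)\vee\gamma)+o(1)}. \tag{A.6}
$$

Condition on such a draw. Fix $0<z<z'<r_*/2$ with $G(z)<1$. By Lemma A.3, $z$ can be taken arbitrarily close to $r_*/2$, and $G(z')>\rho(0)\vee\gamma$. We show that $\hat S$ contains every $j$ with $\|f_{0j}\|_2>n^{-z}$.

**Part I: Inactive covariates.** If $j\notin S_0\cup\tilde S$, then $h^2(f_0(X),\tilde f(X))$ does not depend on $X_j$. Lemma A.7, Condition 2 and (A.6) give $\mathbb Ee^{\Sigma_j(A,v)}\le e^{C|A|D}$. At most $(n+1)^{2k}$ sets $A$ have $k$ components, so

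$$
\mathbb P\Big(\max_{j\notin S_0\cup\tilde S}Z_j>CD\Big)\le2(n+1)\sum_{k\ge1}(n+1)^{2k}n^{-5k}\to0 . \tag{A.7}
$$

**Part II: A detectable level set.** Let $j\in S_0\setminus\tilde S$ have $\|f_{0j}\|_2>n^{-z}$. The function $\tilde f$ does not depend on $X_j$. By (A.6) and the lower density bound in Condition 2, there is $u_0\in[0,1]$ such that

$$
f_1=f_0-f_{0j}+f_{0j}(u_0)\quad\text{satisfies}\quad nH^2(f_1,\tilde f)\le CD .
$$

Put $\varphi=f_{0j}-f_{0j}(u_0)$. Then $f_0(X)=f_1(X)+\varphi(X_j)$ and $\|\varphi\|_2>n^{-z}$. Summing over dyadic $\epsilon\in[n^{-z'},1]$,

$$
\|\varphi\|_2^2\le Cn^{-2z'}+C\sum_\epsilon\epsilon^2\,|\{|\varphi|\ge2\epsilon\}| .
$$

There are $O(\log n)$ summands and $z<z'$, so one summand is at least $n^{-2z'}$. Apply Lemma A.4 at that $\epsilon$.

The resulting intervals have length at least $c\epsilon^{1/\alpha}\ge cn^{-\rho(0)}$, and $\rho(0)<1$. We may therefore shrink them to grid endpoints at the cost of a constant factor. This gives an admissible pair $(A,v)$ with $|v|=\epsilon$ and $\varphi/v\ge1$ on $A$, such that

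$$
|A|\ge c\max\{k(A)\epsilon^{1/\alpha},\ n^{-2z'}\epsilon^{-2}\}. \tag{A.8}
$$

We claim that

$$
N(\epsilon)\ge n^cD,\qquad |A|N(\epsilon)\ge n^ck(A),\qquad |A|N(\epsilon)\ge n^c\log p. \tag{A.9}
$$

The first two bounds follow from (A.8), $N(\epsilon)\ge n^{G(z')+o(1)}$ and $G(z')>\rho(0)\vee\gamma$.

For the third, let $\rho'=2z'/(2\alpha+1)<\rho(\gamma)$ and $\epsilon_*=n^{-\alpha\rho'}$. If $\epsilon\ge\epsilon_*$, use the first term in (A.8) and the monotonicity of $N$. If $\epsilon<\epsilon_*$, use the second term and the monotonicity of $N(\epsilon)/\epsilon^2$. In both cases,

$$
|A|N(\epsilon)\ge c\epsilon_*^{1/\alpha}N(\epsilon_*)=n^{G(\alpha\rho')-\rho'+o(1)}.
$$

This exponent exceeds $\gamma$ by Lemma A.3(b), which proves (A.9).

**Part III: Power.** Fix a covariate vector whose $j$th coordinate lies in $A$, and evaluate all functions at it. Let $\psi$ be the corresponding ratio in the definition of $\Sigma_j(A,v)$. It is monotone in $y$, in the direction given by the sign of $v$.

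Since $\varphi/v\ge1$, Lemma A.1(c) shows that the expectation of $e^{-\psi/16}$ under $f_0$ is at most its expectation under $f_1+v$. Lemma A.7, with $q$ and $q'$ interchanged, bounds the latter by

$$
1+h^2(f_1+v,\tilde f+v)-\tfrac1{64}h^2(\tilde f,\tilde f+v)\le1+Ch^2(f_1,\tilde f)-cW_\epsilon .
$$

For this inequality we used Lemma A.1(a), the triangle inequality for $h$, and $h^2(f_1,f_1+v)\ge cW_\epsilon$. The last fact follows from Lemma A.1(b) and $|f_1-f_0|\le2L$.

The term $h^2(f_1,\tilde f)$ does not depend on $X_j$. Integrating with Condition 2 and Lemma A.2 gives

$$
\mathbb Ee^{-\Sigma_j(A,v)}\le\exp\{-|A|(cN(\epsilon)-CD)\}.
$$

By Markov's inequality and (A.9), $\Sigma_j(A,v)\ge c|A|N(\epsilon)$ except with probability at most $e^{-n^c}$. On this event, (A.9) gives $Z_j\ge cN(\epsilon)$, which exceeds the threshold in (A.7). A union bound covers all such $j$.

With high probability, at most $s_0\le\ell$ scores exceed that threshold, so all these indices enter $\hat S$.

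**Part IV: Refitting.** We have shown that, with high probability, $T=\hat S$ satisfies (A.3) and $s_0\le|\hat S|\le2\ell$. Proposition A.6 holds for every sequence of such sets, and therefore uniformly over them. The third part of the sample is independent of $\hat S$. Part (b) of the proposition thus gives $\|\hat f-f_0\|_2\le C\ell n^{-z''}$ with high probability, for every fixed $z''\in(0,z)$. Taking $z''$ and $z$ sufficiently close to $r_*/2$ completes the proof. ∎
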